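# How many scenarios are needed for minimax regret project selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who chooses among $n$ projects by minimax regret may hope that a few scenarios account for the result, as they do for convex decisions. We study this question when project costs are additive and every selection is feasible. Some $n+1$ scenarios always show that half of the minimax regret is unavoidable. For $0<\theta\le 1/2$ we construct problems in which showing this for a fraction $(1+\theta)/2$ takes at least $\exp(\theta^{3/2}n/12-1/4)$ scenarios. For small $\theta$ this exponent has larger order than the $\theta^2$ given by the standard example of Hamming balls. Our problems consist of interchangeable regions. For all such problems, with regions of fixed size and $n\to\infty$, we prove that the exponent $\theta^{3/2}$ is best possible up to a factor $O(\ln(1/\theta))$. For general problems we prove the weaker upper bound $3n^2(1+\theta)^n$. We also show that for $n\ge3$ the number of scenarios needed to reproduce a unique minimax regret decision is exactly $2^n-2$ in the worst case.

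## 1. Introduction

The minimax regret rule of Savage (1951) lets a planner compare investments over a list of scenarios without assigning probabilities to them. When the list is long, it is useful to know whether a short part of it explains the outcome. If so, the planner can present those scenarios as the reason for the decision and concentrate scrutiny on them.

Anderson and Zachary (2022), extending Zachary (2016), show that $n+1$ scenarios determine a minimax decision over a convex subset of $\mathbb R^n$, under quasiconvexity and uniqueness assumptions. They also consider the selection of projects with additive costs, motivated by the reinforcement of electricity networks. For that problem they give an example with three projects and five scenarios in which deleting any one scenario changes the decision. We ask how far this example can be taken, and how much of the convex result survives in approximate form.

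The closest general results are discrete Helly theorems. Doignon (1973) showed that the Helly number of convex sets in $\mathbb Z^n$ is $2^n$. Alon, Jin and Sudakov (2024) showed that the Helly number of Hamming balls of radius $r<n$ is $2^{r+1}$. In project selection the regret is a weighted Hamming distance, but the weights vary with the scenario, and our constructions depend on this freedom.

There is also a literature on reducing scenario sets. Goerigk and Khosravi (2022) compute reductions with guarantees that depend on the instance. Fairbrother, Goerigk and Khosravi (2024) study the choice of a subset of given size that maximises the robust objective value. Becker, Halffmann and Schöbel (2026) give transformations that preserve worst-case regret exactly. Our concern is the size of the best subset in the worst case.

We first ask how many scenarios are needed to show that a given fraction of the minimax regret cannot be avoided. A routine relaxation shows that $n+1$ are enough for one half. The same threshold arises in the work of Austrin, Guruswami and Håstad (2017) on the computational hardness of satisfiability.

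For a fraction $(1+\theta)/2$, the obvious hard problem has one scenario for each cost vector in $\{-1,1\}^n$. This is the extremal example for Hamming balls (Alon et al. 2024, Proposition 2.1). A sufficient set of scenarios then corresponds to a covering code of radius $(1-\theta)n/2$, and the smallest has size $\exp((\theta^2/2+O(\theta^4))n+o(n))$ (Cohen et al. 1997).

Our main result is that this example is far from the worst. We construct problems whose exponent has order at least $\theta^{3/2}$. They are made of many interchangeable regions of fixed size, and we prove that the power $3/2$ cannot be improved by any problem of that kind. The proof of the latter statement rests on a general fact. For any random sign vector, $O(\theta^{3/2}\ln(1/\theta))$ units of information per coordinate suffice to give every coordinate a bias of at least $\theta$. Without the symmetry we obtain only an exponent of $\ln(1+\theta)$, so in that setting a gap remains.

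Section 2 sets up the problem and Section 3 gives the general upper bounds. Section 4 contains the construction, and Section 5 the nearly matching bound for interchangeable regions. In Section 6 we return to the exact decision and show that the convex bound $n+1$ must be replaced by $2^n-2$.

## 2. Framework

There are $n$ projects and a finite set $S$ of scenarios. Project $k$ adds a cost $c_i(k)\in\mathbb R$ in scenario $i$. A *selection* is a vector $x\in\{-1,1\}^n$, where $x_k=1$ means that project $k$ goes ahead. All selections are feasible. The best selection for scenario $i$ takes the projects with negative cost, so the regret is

$$
R_i(x)=\sum_{k=1}^n\frac{|c_i(k)|+c_i(k)x_k}{2}. \tag{1}
$$

Every term of this sum is non-negative. For nonempty $K\subseteq S$ let

$$
v(K)=\min_x\max_{i\in K}R_i(x).
$$

For $0\le\theta\le1$ we call $K$ a *$\theta$-certificate* if

$$
v(K)\ge\frac{1+\theta}{2}\,v(S).
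$$

Let $h(n,\theta)$ be the least number such that every problem with $n$ projects has a $\theta$-certificate of at most that size. When $v(S)=0$ a single scenario is enough, so we assume $v(S)>0$ when discussing certificates.

We say that scenario $i$ *covers* $x$ if $R_i(x)\ge(1+\theta)v(S)/2$. Thus $K$ is a $\theta$-certificate exactly when every selection is covered by a member of $K$.

For each selection $y$, fix a scenario $i(y)$ in which the regret of $y$ is largest. All our upper bounds on certificates use the following observation.

**Lemma 1.** *Let $\beta\ge0$, and let $X$ be a random selection with $y_k\mathbb EX_k\ge\beta$ for every $k$. Then $\mathbb ER_{i(y)}(X)\ge(1+\beta)v(S)/2$, and $i(y)$ covers $X$ with probability at least $\beta-\theta$.*

*Proof.* Let $w_k$ be the $k$th term of (1) for $R_{i(y)}(y)$, divided by the whole sum. Then $w_k\ge0$ and $\sum_kw_k=1$. Put $r(x)=\sum_kw_ky_kx_k$, which lies in $[-1,1]$. Keeping only the terms with $x_k=y_k$ gives

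$$
R_{i(y)}(x)\ge R_{i(y)}(y)\,\frac{1+r(x)}2\ge v(S)\,\frac{1+r(x)}2.
$$

Both claims now follow from $\beta\le\mathbb Er(X)\le\theta+\mathbb P(r(X)\ge\theta)$. ∎

We have no control over the weights $w_k$. This is why the lemma asks for a bias in every coordinate.

## 3. Upper bounds for general problems

The first bound below is the usual combination of rounding with Helly's theorem. For the second we choose signs to maximise a potential, a device going back to Bang (1951). The base $1+\theta$ is analogous to the one in Schöning's (1999) analysis of random walks for satisfiability.

**Lemma 2.** *We have $h(n,0)\le n+1$, and $h(n,\theta)\le3n^2(1+\theta)^n$ for $0<\theta\le1$.*

*Proof.* Extend (1) to $[-1,1]^n$. Every point $m$ of this cube is the mean of a random selection. Lemma 1, with $\beta=0$ and $y$ a vector of signs of $m$, gives $\max_iR_i(m)\ge v(S)/2$. Hence the convex sets $\{m\in[-1,1]^n:R_i(m)<v(S)/2\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them. This proves the first bound.

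For the second, put $\beta=\theta+1/n$, so that $(1+\beta)^n\le e(1+\theta)^n$. If $\beta\ge1$, take all the scenarios $i(y)$, of which there are at most $2^n\le(1+\beta)^n$. Suppose then that $\beta<1$. For a nonempty set $F$ of selections, choose $y$ to maximise

$$
\Phi(y)=\sum_{x\in F}\prod_{k=1}^n(1+\beta y_kx_k).
$$

The average of $\Phi$ over all $y$ is $|F|$, so $\Phi(y)\ge|F|$. Let $X$ take each value $x\in F$ with probability proportional to its term in $\Phi(y)$. No value has probability greater than $(1+\beta)^n/|F|$.

Fix $k$. Let $A_\pm$ be the sum of $\prod_{j\ne k}(1+\beta y_jx_j)$ over those $x\in F$ with $y_kx_k=\pm1$. Then $\Phi(y)=(1+\beta)A_++(1-\beta)A_-$. Reversing $y_k$ cannot increase $\Phi$, so $A_+\ge A_-$. Therefore

$$
\Phi(y)\,(y_k\mathbb EX_k-\beta)=(1-\beta^2)(A_+-A_-)\ge0.
$$

By Lemma 1, $i(y)$ covers $X$ with probability at least $1/n$. It thus covers at least $|F|/Q$ members of $F$, where $Q=en(1+\theta)^n$.

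Apply this repeatedly with $F$ the set of selections not yet covered. After $s$ steps at most $2^ne^{-s/Q}$ remain. None remain once $s=\lfloor Qn\ln2\rfloor+1$, and this is at most $3n^2(1+\theta)^n$. ∎

## 4. A lower bound from chains of projects

We now arrange the projects in regions, each of which is a chain. Whatever is selected from a chain, either its first project is rejected, or its last project is accepted, or an accepted project is followed by a rejected one. A scenario penalises one such event in each region. Events at the ends of the chain receive a smaller weight than those in its interior.

**Theorem 3.** *For every $n\ge1$ and $0<\theta\le1/2$,*

$$
h(n,\theta)\ge\exp\left(\frac{\theta^{3/2}n}{12}-\frac14\right).
$$

*Proof.* Put

$$
p=\theta/4,\qquad b=1+\lceil4/\sqrt\theta\,\rceil,\qquad\delta=(b-1)p.
$$

Then $b\le6/\sqrt\theta$ and $\sqrt\theta\le\delta\le\sqrt\theta+\theta/4<1$. If $n<b$ the claimed bound is below $1$, so assume $G=\lfloor n/b\rfloor\ge1$. We use $G$ regions of $b$ projects. Any remaining projects have zero cost in every scenario. Write $x^g\in\{-1,1\}^b$ for the part of $x$ in region $g$.

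Define linear forms on $\mathbb R^b$ by

$$
f_0(u)=-\delta u_1,\qquad f_j(u)=\frac{u_j-u_{j+1}}2\quad(1\le j<b),\qquad f_b(u)=\delta u_b.
$$

Let $\lambda_j$ be the sum of the absolute values of the coefficients of $f_j$. Thus $\lambda_0=\lambda_b=\delta$, and the other $\lambda_j$ equal $1$. By the observation before the theorem, every $u\in\{-1,1\}^b$ has $f_j(u)=\lambda_j$ for some $j$.

Take $S=\{0,\dots,b\}^G$. For $i=(j_1,\dots,j_G)$ put $\Lambda_i=\sum_g\lambda_{j_g}$, and let $c_i$ be the coefficient vector of the linear form $(2/\Lambda_i)\sum_gf_{j_g}(x^g)$. By (1),

$$
R_i(x)=1+\frac1{\Lambda_i}\sum_{g=1}^Gf_{j_g}(x^g).
$$

Every selection has maximum regret exactly $2$, so $v(S)=2$. Scenario $i$ therefore covers $x$ if and only if

$$
\sum_{g=1}^G\bigl(f_{j_g}(x^g)-\theta\lambda_{j_g}\bigr)\ge0. \tag{2}
$$

Choose a random selection $X$ independently in each region, by accepting exactly the first $U$ projects of the chain. Here $U$ takes each of the values $1,\dots,b-1$ with probability $p$, and each of the values $0$ and $b$ with probability $(1-\delta)/2$.

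For $1\le j<b$, the variable $f_j(X^g)$ is the indicator of the event $U=j$. Hence

$$
\mathbb E\exp\bigl(f_j(X^g)-\theta\lambda_j\bigr)=e^{-\theta}\bigl(1+p(e-1)\bigr)\le e^{-\theta/2}.
$$

For $j=0$ or $j=b$, the variable $f_j(X^g)$ takes the values $\pm\delta$ and has mean $-\delta^2$. Hoeffding's lemma gives

$$
\mathbb E\exp\bigl(f_j(X^g)-\theta\lambda_j\bigr)\le e^{-\delta^2+\delta^2/2}\le e^{-\theta/2}.
$$

By independence and Markov's inequality, each scenario satisfies (2) at $X$ with probability at most $e^{-\theta G/2}$. A $\theta$-certificate covers $X$ with probability one, so it has at least $e^{\theta G/2}$ members. The result follows since $G\ge n\sqrt\theta/6-1$ and $\theta/2\le1/4$. ∎

Together with Lemma 2, this shows that one half is the exact threshold between linear and exponential certificate size. It also shows that $s\ge2$ scenarios can guarantee no more than a fraction

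$$
\frac12+O\left(\Bigl(\frac{\ln s}{n}\Bigr)^{2/3}\right)
$$

of the minimax regret. The Hamming example gives only the power $1/2$ in place of $2/3$.

## 5. Problems with interchangeable regions

Suppose that $n=Gb$, and that the projects are divided into $G$ regions and numbered $1,\dots,b$ within each region. We call the regions *interchangeable* if permuting them maps the set of cost vectors $\{c_i:i\in S\}$ to itself. No other structure is assumed for the scenarios.

Let $h_b(G,\theta)$ be the least size of $\theta$-certificate that suffices for all such problems, and put

$$
\rho(\theta)=\sup_{b\ge1}\ \limsup_{G\to\infty}\frac{\ln h_b(G,\theta)}{Gb}.
$$

The chains of Section 4 are interchangeable. We will show that no other choice of region improves their exponent by more than a factor $O(\ln(1/\theta))$.

In view of Lemma 1, we want to bias every coordinate of a random selection while revealing little about it. The difficulty is that an observation which biases one coordinate may remove the bias of another. We deal with this by observing the sum of an odd number of independent copies, whose coordinates can never be zero. The same parity fact underlies the use of majority functions by Austrin et al. (2017). The observations are made in small random steps, in the manner of stochastic localisation (Eldan 2013).

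We write $H$ for entropy and $I$ for mutual information, both with natural logarithms. The standard facts that we use about them can be found in Cover and Thomas (2006).

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. For every random vector $X\in\{-1,1\}^b$ and every odd $N\ge1$, there is a random vector $Y\in\{-1,1\}^b$, jointly distributed with $X$, such that*

$$
Y_k\,\mathbb E[X_k\mid Y]\ge\frac1{2N}\quad\text{almost surely for every }k,
$$

*and*

$$
I(X;Y)\le C_0\,b\,\frac{\ln(2N)}{N^{3/2}}.
$$

*Proof.* Let $\mathbf X=(X^1,\dots,X^N)$ consist of independent copies of $X$, and put $Z=\sum_jX^j$. Each $Z_k$ is odd, so $1\le Z_k^2\le N^2$. There is an absolute constant $C_1$ such that

$$
\mathbb P(|Z_k|\le2a)\le C_1a/\sqrt N\qquad\text{for all }a\ge1. \tag{3}
$$

When $|\mathbb EX_k|\le1/2$, this holds because each binomial point probability is $O(N^{-1/2})$. Otherwise $|\mathbb EZ_k|>N/2$. Chebyshev's inequality then gives the bound $16/N$ for $a\le N/8$, and (3) is trivial for larger $a$ provided $C_1\ge8$.

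We generate signals $\xi_1,\xi_2,\dots$ as follows. Let $\mathcal F_t$ be generated by the first $t$ signals, and put $M_k(t)=\mathbb E[Z_k\mid\mathcal F_t]$. If $|M_k(t)|\ge1/2$ for every $k$, we stop and set all later signals to zero. Otherwise let $k(t)$ be the least $k$ with $|M_k(t)|<1/2$. With $k=k(t)$ and $\eta=1/(2N^2)$, draw the next signal according to

$$
\mathbb P(\xi_{t+1}=\pm1\mid\mathbf X,\mathcal F_t)=\frac{1\pm\eta\,(Z_k-M_k(t))}2. \tag{4}
$$

These are probabilities because $\eta(N+1/2)<1$. All sums over $t$ below include only the times before stopping.

Write $V(t)=\operatorname{Var}(Z_{k(t)}\mid\mathcal F_t)$. Since $Z_{k(t)}^2\ge1$ and $|M_{k(t)}(t)|<1/2$, we have

$$
3/4<V(t)\le N^2.
$$

Given $\mathcal F_t$, the two values of $\xi_{t+1}$ are equally likely. Bayes' rule therefore gives

$$
M_k(t+1)=M_k(t)+\xi_{t+1}\eta V(t)\qquad\text{for }k=k(t). \tag{5}
$$

The relative entropy of a coin with probabilities $(1\pm u)/2$ from a fair coin is at most $u^2$. So (4) and the chain rule imply, for every $T$,

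$$
I(\mathbf X;\xi_1,\dots,\xi_T)\le\mathbb E\sum_t\eta^2V(t). \tag{6}
$$

To bound this sum, let $\psi(z)=z^2$ for $|z|\le1$ and $\psi(z)=2|z|-1$ otherwise. This function is convex and satisfies $0\le\psi(z)\le2|z|$. For each fixed $k$, the process $M_k(t)$ is a martingale, so $\psi(M_k(t))$ is a submartingale. When $k(t)=k$, the step in (5) has size at most $1/2$ and stays within $[-1,1]$. The conditional expected increase in $\psi(M_k)$ at such a step is then exactly $\eta^2V(t)^2$. Also $\psi(M_k(T))\le2\mathbb E[|Z_k|\mid\mathcal F_T]$ for every $T$. It follows that, for every stopping time $\tau$,

$$
\mathbb E\sum_{t\ge\tau:\ k(t)=k}\eta^2V(t)^2\le2\,\mathbb E\bigl[|Z_k|\,\mathbf 1_{\{\tau<\infty\}}\bigr]. \tag{7}
$$

Taking $\tau=0$ and using $V(t)>3/4$ shows that the process stops almost surely.

Now fix $k$ and a power of two $a\ge1$. Let $D_{k,a}$ be the set of times with $k(t)=k$ and $a^2/4<V(t)\le a^2$. Let $\tau$ be the first such time, with $\tau=\infty$ if there is none. On the event $\tau<\infty$ we have $\mathbb E[Z_k^2\mid\mathcal F_\tau]\le a^2+1/4\le2a^2$, and hence

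$$
\mathbb E[|Z_k|\mid\mathcal F_\tau]\le2a,\qquad\mathbb P(|Z_k|\le2a\mid\mathcal F_\tau)\ge1/2.
$$

The second inequality and (3) give $\mathbb P(\tau<\infty)\le2C_1a/\sqrt N$. At times in $D_{k,a}$ we have $V(t)\le4V(t)^2/a^2$. The first inequality and (7) now yield

$$
\mathbb E\sum_{t\in D_{k,a}}\eta^2V(t)\le\frac4{a^2}\cdot4a\cdot\frac{2C_1a}{\sqrt N}=\frac{32C_1}{\sqrt N}.
$$

Every step belongs to some $D_{k,a}$, and at most $2\log_2(2N)$ values of $a$ occur. So the right side of (6) is at most $64C_1b\log_2(2N)/\sqrt N$.

Let $M^*$ be the vector of conditional means when the process stops, and let $Y$ be its vector of signs. Then $I(\mathbf X;Y)$ satisfies the same bound. To see this, apply data processing to the variable that equals $Y$ if the process has stopped by time $T$ and equals $0$ otherwise, and let $T\to\infty$.

The law of $Y$ given $\mathbf X$ depends only on $Z$, so the pairs $(X^j,Y)$ are identically distributed. Since the $X^j$ are independent,

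$$
N\,I(X^1;Y)=\sum_jI(X^j;Y)\le I(\mathbf X;Y).
$$

Finally,

$$
N\,Y_k\,\mathbb E[X^1_k\mid Y]=\mathbb E[Y_kZ_k\mid Y]=\mathbb E[|M^*_k|\mid Y]\ge1/2.
$$

Thus $(X^1,Y)$ has the required properties. ∎

The symmetry between regions lets us turn this bound on information into a bound on the number of scenarios, by the method of types.

**Theorem 5.** *There is an absolute constant $C$ such that, for $0<\theta\le1/2$, the exponent for problems with interchangeable regions satisfies*

$$
\frac{\theta^{3/2}}{12}\le\rho(\theta)\le C\,\theta^{3/2}\ln(1/\theta).
$$

*Proof.* The construction in Theorem 3 gives $\rho(\theta)\ge\theta/(2b)\ge\theta^{3/2}/12$, for the value of $b$ used there.

For $\theta\ge1/4$ the upper bound follows from Lemma 2, so assume $\theta<1/4$. Let $N$ be the largest odd integer not exceeding $1/(4\theta)$. Then $N\ge1/(12\theta)$ and $1/(2N)\ge2\theta$. Fix any $b$ and put $J=C_0bN^{-3/2}\ln(2N)$. The error terms below depend only on $G$, $b$ and $\theta$.

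Consider an orbit $O$ of selections under permutations of the regions. It is specified by the proportion $\mu(u)$ of regions having each pattern $u\in\{-1,1\}^b$. Apply Lemma 4 to a vector $X$ with law $\mu$, and write $\pi(u,z)=\mathbb P(X=u,Y=z)$. Set

$$
m(u,z)=\begin{cases}\lfloor G\pi(u,z)\rfloor&\text{if }\mathbb P(Y=z)\ge G^{-1/2},\\0&\text{otherwise.}\end{cases}
$$

Then $\sum_zm(u,z)\le G\mu(u)$ and $|m(u,z)/G-\pi(u,z)|\le G^{-1/2}$.

Fix $x^\circ\in O$. Choose disjoint groups of regions $\Gamma_z$ so that, for each $u$, the group $\Gamma_z$ contains exactly $m(u,z)$ regions in which $x^\circ$ has pattern $u$. Let $O'\subseteq O$ consist of the selections obtained from $x^\circ$ by permuting regions within each group. Let $y$ have pattern $z$ in every region of $\Gamma_z$, and agree with $x^\circ$ in the regions that belong to no group.

For a uniformly random member of $O'$, the mean of coordinate $k$ in a region of $\Gamma_z$, multiplied by $z_k$, is

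$$
\frac{\sum_um(u,z)z_ku_k}{\sum_um(u,z)}\ge2\theta-\frac{2^b}{\sqrt G}\ge\frac{3\theta}2
$$

for all sufficiently large $G$. Indeed, the numerator is at least $2\theta G\,\mathbb P(Y=z)-2^b>0$, and the denominator is at most $G\,\mathbb P(Y=z)$. Outside the groups, every member of $O'$ agrees with $y$. By Lemma 1, the scenario $i(y)$ covers at least a fraction $\theta/2$ of $O'$.

The standard bounds on multinomial coefficients give $\ln|O|\le GH(X)$ and

$$
\ln|O'|\ge\sum_{u,z:\ m(u,z)>0}m(u,z)\ln\frac{|\Gamma_z|}{m(u,z)}-4^b\ln(G+1)\ge GH(X\mid Y)-o(G).
$$

The last error is uniform in $\pi$, because $t\ln t$ is uniformly continuous on $[0,1]$. Since $I(X;Y)\le J$, the scenario $i(y)$ covers a fraction $q\ge\exp(-GJ-o(G))$ of $O$.

A uniformly random permutation of the regions turns $i(y)$ into another scenario, which covers any given member of $O$ with probability $q$. With $\lceil n/q\rceil$ independent permutations, the expected number of members of $O$ left uncovered is at most $2^ne^{-n}<1$. So that many scenarios suffice to cover $O$.

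There are at most $(G+1)^{2^b}$ orbits. Hence $\ln h_b(G,\theta)\le GJ+o(G)$, and

$$
\rho(\theta)\le C_0N^{-3/2}\ln(2N)\le C_0(12\theta)^{3/2}\ln(1/\theta).
$$

This completes the proof. ∎

## 6. Reproducing the decision

We now turn from the value of the problem to its solution. Suppose that the minimax regret selection for $S$ is unique. We say that a nonempty set $K\subseteq S$ *reproduces the decision* if this selection is also the unique optimum for $K$. This is the property that Anderson and Zachary (2022, Lemma 3) obtain with $|K|\le n+1$ in the convex case.

Their example with five scenarios does not settle the corresponding question for projects. Deleting any one scenario changes its decision, which is to reject everything. However, all three projects have positive cost in their scenario B, so that scenario alone reproduces the decision. To rule out every smaller set we need a different construction.

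In this section we identify a selection with the set $T\subseteq[n]=\{1,\dots,n\}$ of accepted projects.

**Theorem 6.** *Let $n\ge3$. If the minimax regret selection is unique, then some set of at most $2^n-2$ scenarios reproduces it. There is a problem with exactly $2^n-2$ scenarios whose unique minimax regret selection is not optimal for any nonempty proper subset of the scenarios.*

*Proof.* Let $T^*$ be the unique optimum. Say that scenario $i$ *excludes* $T$ if $R_i(T)>v(S)$. Each of the $2^n-1$ selections other than $T^*$ is excluded by some scenario, and any set of scenarios that excludes them all reproduces the decision.

Take a scenario $i$ that excludes $[n]\setminus T^*$. If it also excludes another selection, then $2^n-2$ scenarios suffice. Otherwise $[n]\setminus T^*$ is the unique maximiser of $R_i$. By (1), the sum $R_i(T)+R_i([n]\setminus T)$ does not depend on $T$. So $T^*$ is the unique minimiser of $R_i$, and $\{i\}$ reproduces the decision.

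For the construction, put $L=10n^2$ and $B^*=\{2,\dots,n\}$. There is one scenario for each nonempty proper subset $B$ of $[n]$. Give it the *level*

$$
\ell_B=\begin{cases}L&\text{if }B=\{n\},\\L-n&\text{if }n\notin B,\\1/4&\text{if }B=B^*,\\L-4n&\text{otherwise,}\end{cases}
$$

and put

$$
\alpha_B=\frac{L+1/2-\ell_B}{|B|},\qquad\gamma_B=\frac{\ell_B}{n-|B|}.
$$

In scenario $B$ each project in $B$ costs $\alpha_B$, and each other project costs $-\gamma_B$. Thus

$$
R_B(T)=L+\tfrac12-\alpha_B|B\setminus T|-\gamma_B|T\setminus B|. \tag{8}
$$

In particular $R_B(\varnothing)=\ell_B\le L$, while $R_B(B)=L+1/2$ and $R_{B^*}([n])=L+1/4$. So $\varnothing$ is the unique optimum.

We have $\alpha_B>1$ unless $B=\{n\}$, and $\gamma_B>1$ unless $B=B^*$. Let $T\ne B$ be a nonempty proper subset of $[n]$. If $B=\{n\}$ then $T\setminus B\ne\varnothing$, and if $B=B^*$ then $B\setminus T\ne\varnothing$. In every case, therefore, (8) gives

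$$
R_B(T)<L. \tag{9}
$$

Since $\alpha_{B^*}>10n$, we also have

$$
R_{B^*}(T)<L-4n\qquad\text{whenever }B^*\not\subseteq T. \tag{10}
$$

Let $K$ be a nonempty proper subset of the scenarios. The maximum regret of $\varnothing$ over $K$ is $\ell=\max_{B\in K}\ell_B$. For each possible value of $\ell$ we give a selection that does strictly better.

If $\ell=L$, choose a scenario missing from $K$ and let $T$ be the set that indexes it. By (9), the regret of $T$ is below $L$ throughout $K$.

If $\ell=L-n$, take $T=\{n\}$. A scenario of level $L-n$ gives regret $\ell_B-\gamma_B<\ell$. A scenario of level $L-4n$ has $|B|\ge2$ and gives $\ell_B+\alpha_B\le L-2n+1/4<\ell$. Scenario $B^*$ is dealt with by (10).

If $\ell=L-4n$, take $T=\{1,\dots,n-1\}$. A scenario of this level has $n\in B$, so $T$ contains all its projects of negative cost. Its regret is $\alpha_B(|B|-1)<4n+1/2<\ell$. Again (10) applies to $B^*$.

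If $\ell=1/4$, then $K=\{B^*\}$ and the selection $\{1\}$ has regret zero. ∎

The same pattern of levels gives a small example with integer costs.

**Example 7.** There are three projects and six scenarios. The table gives the costs and the regret of each selection.

| Scenario | Costs | $\varnothing$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|---|---|
| A | $(-7,-8,1)$ | 15 | 8 | 7 | 16 | 0 | 9 | 8 | 1 |
| B | $(4,-6,-6)$ | 12 | 16 | 6 | 6 | 10 | 10 | 0 | 4 |
| C | $(-6,4,-6)$ | 12 | 6 | 16 | 6 | 10 | 0 | 10 | 4 |
| D | $(2,2,-12)$ | 12 | 14 | 14 | 0 | 16 | 2 | 2 | 4 |
| E | $(5,-9,2)$ | 9 | 14 | 0 | 11 | 5 | 16 | 2 | 7 |
| F | $(-1,8,8)$ | 1 | 0 | 9 | 9 | 8 | 8 | 17 | 16 |

With all six scenarios the unique optimum is $\varnothing$. If A is kept but B, C, D, E or F is missing, then $\{1\}$, $\{2\}$, $\{1,2\}$, $\{1,3\}$ or $\{2,3\}$ respectively is better. If A is missing but one of B, C and D is kept, then $\{3\}$ is better. For E alone, or E with F, the selection $\{1,2\}$ is better. For F alone, $\{1\}$ is better. Thus all six scenarios are needed.

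## 7. Conclusions

For project selection with additive costs, the convex bound of $n+1$ scenarios survives in an approximate form: that many scenarios always account for half of the minimax regret. Any larger fixed fraction can require exponentially many, and reproducing a unique decision can require $2^n-2$. A planner therefore cannot count on justifying such a decision by a short list of scenarios.

Just above the threshold, chains of projects with unequal weights are much harder than the standard Hamming example. For interchangeable regions of fixed size we have determined the exponent to be $\theta^{3/2}$, up to a logarithmic factor.

We have not determined the exponent for general problems, where our bounds leave it between $\theta^{3/2}/12$ and $\ln(1+\theta)$. Lemma 4 holds for every distribution, which suggests that the power $3/2$ may be correct in general. However, it controls only an average amount of information, and we needed the symmetry between regions to convert this into a count of selections.
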